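# A Short Proof of the Logarithmic Approximation for Dynamic Sum-Radii Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Sum-Radii Clustering, $n$ clients are assigned to facilities at each of $T$ time steps. One pays for the open facilities, for their radii, and for every reassignment. Blanchard and Schabanel (2017) gave a randomized algorithm that runs in expected polynomial time and achieves ratio $8\ln(4n)$ with probability at least $1/4$, for non-negative distances that need not be metric. We obtain this guarantee from a different algorithm, whose analysis consists of one averaging argument and a harmonic sum. It does not preprocess the fractional solution, split time into periods, or use randomness. The algorithm runs in polynomial time and has ratio $\max(2,H_n)$, where $H_n=1+\frac12+\dots+\frac1n$.

**Keywords:** Facility Location, Approximation Algorithms, Sum of Radii, LP Rounding

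## 1 Introduction

**Context.** A clustering of an evolving network should fit each snapshot without changing too often. Eisenstat, Mathieu and Schabanel [8] modelled this by charging a fixed amount whenever a client moves to another facility. Blanchard and Schabanel [2] carried the model over to the sum-of-radii objective. An instance asks for $nT$ assignments, so the usual covering arguments lose a factor $\log(nT)$. The main theorem of [2] shows that the dependence on $T$ can be removed.

**Previous work.** The proof in [2] has three stages.

1. A preprocessing from [8] makes the fractional assignment of each client piecewise constant in time.
2. Repeated random rounding gives ratio $O(\log nT)$, through a union bound, a conditioning and Markov's inequality.
3. Time is cut into periods containing $O(n)$ pieces each. Every period is rounded until the rounding succeeds, and the results are glued together at an extra changing cost.

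Related problems have been rounded with exponential clocks [4]. These include set cover with service costs [3] and dynamic facility location with the sum-of-distances objective, both in the metric case [1] and online [9]. Ma [11] showed that such clocks assign $n$ clients with prescribed marginals while using each facility with probability at most $1+\ln n$ times its largest marginal. This suggests a second route to the theorem. It would need one probabilistic estimate for the radii, another for the stability of the assignment, and Markov's inequality.

The work closest to ours is that of Chekuri and Ene [5], who allocate $N$ elements to facilities with submodular costs. For monotone costs, they obtain ratio $H_N$ by greedily assigning level sets of a fractional solution [5, Theorem 2.2 and Lemma 2.3]. When a symmetric cut cost is added, as it is here, they obtain $O(\log N)$ by adapting the randomized rounding of Kleinberg and Tardos [10]. In our setting $N=nT$, so this bound still depends on $T$.

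**Our approach: one budget per time step.** We keep the greedy scheme and the averaging argument of [5], and change the way the cost is shared. The fractional opening cost of time $t$ is divided only among the clients still unassigned *at time $t$*. There are at most $n$ of them, so this cost is paid at most $H_n$ times, whatever the value of $T$. The fractional changing cost is not shared at all and is paid only twice.

The remaining ingredients are known. Level-set rounding and its factor 2 on cut costs come from [10]. The harmonic sum is the one used for greedy set cover [6]. Reading a radius off a threshold is done as in Algorithm 1 of [2]. Everything we use is proved below, except that linear programs can be solved in polynomial time.

## 2 Definitions and Main Result

### 2.1 Definitions

**Dynamic Sum-Radii Clustering (DSRC).** The input consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, and time steps $[T]=\{1,\dots,T\}$. It also gives distances $d_{ijt}\ge0$, opening costs $f_{it}\ge0$ and a changing cost $g\ge0$, all rational. The triangle inequality is not assumed.

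We call $(j,t)\in C\times[T]$ a *request*, and $\{(j,t),(j,t+1)\}$ a *link*. A solution assigns a facility $\varphi_{jt}$ to every request. A facility is open at the times when it serves some client. Serving a set $J\subseteq C$ from facility $i$ at time $t$ costs
$$c_{it}(J)=f_{it}+\max_{j\in J}d_{ijt}\quad\text{if }J\neq\emptyset,\qquad c_{it}(\emptyset)=0 .$$
The goal is to minimize the sum of:

**Opening cost:** $\sum_{i,t}c_{it}(\{j:\varphi_{jt}=i\})$.

**Changing cost:** $g$ times the number of links whose two ends receive different facilities.

We write OPT for the minimum.

### 2.2 Linear relaxation

We use the relaxation of [2], with an equality in (1.a) and a symmetric form of (1.c). For each $i$ and $t$, the radius $r$ ranges over $\{d_{ijt}:j\in C\}$, so the program has polynomial size.

$$\left.\begin{array}{lll}
\text{Minimize}&\displaystyle\sum_{i,r,t}y_{irt}\,(f_{it}+r)+\frac g2\sum_{i,j,\,t<T}z_{ijt}\\[2mm]
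\text{(1.a)}&\sum_i x_{ijt}=1&(\forall j,t)\\[1mm]
\text{(1.b)}&\sum_{r\ge d_{ijt}}y_{irt}\ge x_{ijt}&(\forall i,j,t)\\[1mm]
\text{(1.c)}&z_{ijt}\ge|x_{ij(t+1)}-x_{ijt}|&(\forall i,j,\ t<T)\\[1mm]
&x,y,z\ge0
\end{array}\right\}\qquad(1)$$

Any solution $\varphi$ gives a feasible 0–1 point of the same cost. Let $x_{ijt}$ indicate that $\varphi_{jt}=i$, let $y_{irt}$ indicate that $i$ is open with radius $r$ at time $t$, and take equality in (1.c). Each reassignment then sets exactly two $z$-variables to 1. Hence the optimum LP of (1) is at most OPT.

Fix an optimal solution $(x,y,z)$ and let
$$A_t=\sum_{i,r}y_{irt}\,(f_{it}+r),\qquad B_{jt}=g\sum_i z_{ijt}\ \ (t<T),\qquad B_{jT}=0 .$$
With this notation, $\mathrm{LP}=\sum_tA_t+\frac12\sum_{j,t}B_{jt}$.

### 2.3 Main result

**Theorem 1 (Algorithm).** *On every DSRC instance, metric or not, Algorithm 1 below outputs in deterministic polynomial time a valid solution of cost at most*
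$$H_n\sum_tA_t+\sum_{j,t}B_{jt}\;\le\;\max(2,H_n)\cdot\mathrm{OPT}.$$

Theorem 1 of [2] promises cost at most $8\ln(4n)\cdot\mathrm{OPT}$, with probability at least $1/4$ and in expected polynomial time. Since $\max(2,H_n)\le2+\ln n<8\ln(4n)$ for all $n\ge1$, our algorithm meets and strengthens each part of this guarantee.

DSRC contains Set Cover on $n$ elements [2, Proposition 1]. For every fixed $\varepsilon>0$, approximating Set Cover within $(1-\varepsilon)\ln n$ is NP-hard [7]. The leading constant of our ratio is therefore optimal unless $P=NP$.

## 3 Tight approximation algorithm for the general case

### 3.1 The algorithm

The algorithm works in rounds and maintains the set $U$ of unassigned requests. For a set $S\subseteq U$, let $S_t=\{j:(j,t)\in S\}$. We say that $S$ *cuts* a link if both ends of the link lie in $U$ and exactly one lies in $S$. Define
$$\mathrm{price}(i,S)=\sum_tc_{it}(S_t)+g\cdot\#\{\text{links cut by }S\},$$
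$$\mathrm{budget}(S)=\sum_{(j,t)\in S}\Big(\frac{A_t}{|U_t|}+B_{jt}\Big).$$
Each round assigns one of the level sets
$$S(i,\theta)=\{(j,t)\in U:\ x_{ijt}\ge\theta\},\qquad i\in F,\ \theta\in(0,1].$$
Prices, budgets and level sets always refer to the value of $U$ at the start of the round.

> **Algorithm 1: $\max(2,H_n)$-approximation**
>
> Solve LP (1) and set $U:=C\times[T]$.
>
> **while** $U\neq\emptyset$ **do**
> - Find a non-empty level set $S=S(i,\theta)$ with $\mathrm{price}(i,S)\le\mathrm{budget}(S)$.
> - Set $\varphi_{jt}:=i$ for all $(j,t)\in S$, and set $U:=U\setminus S$.

### 3.2 Analysis

We first show that the algorithm never gets stuck, and then add up the budgets.

**Lemma 1.** *If $U\ne\emptyset$, some non-empty level set $S=S(i,\theta)$ satisfies $\mathrm{price}(i,S)\le\mathrm{budget}(S)$.*

*Proof.* We compare the *totals* of the two sides, obtained by integrating over $\theta\in(0,1]$ and summing over $i\in F$.

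*Budget.* A request $(j,t)\in U$ lies in $S(i,\theta)$ exactly when $\theta\le x_{ijt}$, and $\sum_ix_{ijt}=1$. So each request is counted once, and the total budget equals
$$\sum_{t:\,U_t\ne\emptyset}A_t+\sum_{(j,t)\in U}B_{jt}.\tag{2}$$

*Opening part of the price.* Fix $i$ and $t$. Starting from 0, lay intervals of lengths $y_{irt}$ end to end by decreasing $r$, each open on the left and closed on the right. If $(j,t)\in S(i,\theta)$, then $\theta\le\sum_{r\ge d_{ijt}}y_{irt}$ by (1.b), so $\theta$ lies in the interval of some $r\ge d_{ijt}$. Thus $c_{it}(S(i,\theta)_t)$ is at most $f_{it}+r$ on the interval of $r$, and is zero outside all the intervals. Its integral is at most $\sum_ry_{irt}(f_{it}+r)$. Summing over $i$, time $t$ contributes at most $A_t$. It contributes nothing if $U_t=\emptyset$.

*Changing part of the price.* A link $\{(j,t),(j,t+1)\}\subseteq U$ is cut by $S(i,\theta)$ only when $\theta$ lies between $x_{ijt}$ and $x_{ij(t+1)}$. This range has length at most $z_{ijt}$ by (1.c). Summing over $i$, the link contributes at most $B_{jt}$.

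The total price is therefore at most (2). Empty level sets have zero price and zero budget. Non-empty ones occur for some $i$ on a range of $\theta$ of positive length, by (1.a). If each non-empty one had a price above its budget, the total price would exceed (2). ∎

*Proof (of Theorem 1).* By Lemma 1, every round assigns at least one request, so all requests are assigned after at most $nT$ rounds. Each facility has at most $nT$ non-empty level sets, obtained by taking $\theta$ among the positive values $x_{ijt}$. Trying them all takes polynomial time.

*The prices cover the cost.* Since $c_{it}(J\cup J')\le c_{it}(J)+c_{it}(J')$, the opening parts of the prices add up to at least the opening cost. Now take a link whose ends receive different facilities, and consider the first round that assigns one of its ends. Both ends lie in $U$ at that point, and they do not both lie in $S$. The link is thus cut, and the price of that round includes $g$ for it.

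*The budgets are small.* Each request appears in the budget of exactly one round. Fix $t$ and list the $n$ requests of time $t$ in the order in which they are assigned, breaking ties arbitrarily. The round that assigns the $k$-th one starts with $|U_t|\ge n-k+1$. The shares $A_t/|U_t|$ of these $n$ requests thus sum to at most $H_nA_t$.

Summing over the rounds gives
$$\mathrm{cost}(\varphi)\le\sum\mathrm{price}\le\sum\mathrm{budget}\le H_n\sum_tA_t+\sum_{j,t}B_{jt}\le\max(2,H_n)\cdot\mathrm{LP},$$
and $\mathrm{LP}\le\mathrm{OPT}$. ∎

**Remark 1 (Non-uniform changing costs).** The proof treats each link separately. It remains valid if every link has its own cost $g_{jt}\ge0$, used in place of $g$ in (1), in $B_{jt}$ and in the price.

**Remark 2 (Sum of distances).** It is observed in [2] that the $O(\log n)$ bound also holds for the non-metric sum-of-distances problem of [8], when opening costs are paid at each time step. The same is true of Theorem 1.

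Replace the distances by zero in $c_{it}$, in (1.b) and in the range of $r$. Let $D_{jt}=\sum_ix_{ijt}d_{ijt}$, computed with the true distances. Add $\sum_{j,t}D_{jt}$ to the objective of (1), add $\sum_{(j,t)\in S}d_{ijt}$ to $\mathrm{price}(i,S)$, and add $\sum_{(j,t)\in S}D_{jt}$ to $\mathrm{budget}(S)$. Both totals in Lemma 1 grow by $\sum_{(j,t)\in U}D_{jt}$, so the lemma still holds. The final bound grows by $\sum_{j,t}D_{jt}$, so the ratio is again $\max(2,H_n)$.

## 4 Conclusion and Open Problems

When each time step pays for its own clients, greedy level-set rounding gives a deterministic $\max(2,H_n)$-approximation for DSRC. The argument makes no use of the triangle inequality. It leaves untouched the separate lower bound of [2] for the algorithm of [1] on metric instances, as well as the question raised in [2] of whether metric DSRC has a constant-factor approximation. Our algorithm needs the linear program only for its budgets and its candidate sets. It would be interesting to obtain both by combinatorial means.
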